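# The Average-Case Sample Complexity of Black-Box Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation is credible when, conditional on hearing it, the receiver has almost no reason to act differently. Dughmi and Xu (2016) showed that a sender who can only sample the prior can make such $\varepsilon$-incentive compatible recommendations at a small loss $\delta$ in her own utility. They asked whether the loss can be removed using $\mathrm{poly}(n,1/\varepsilon)$ samples *on average over the state*, where $n$ is the number of actions. We answer this question and its quantitative form. We show that (i) no almost surely halting algorithm attains $\delta=0$, (ii) loss $\delta$ requires $\Omega(\min\{1/\delta,\,e^{\Omega(n)}\})$ samples on average, even for constant $\varepsilon$, and (iii) $(n\log(2/\delta)/\varepsilon)^{O(n)}$ samples on average suffice. For fixed $n$ and $\varepsilon$ we obtain $O(\log^2(1/\delta))$ samples on average, whereas every algorithm needs $\Omega(1/\delta)$ on its worst state. Over a wide range of parameters, the average-case complexity is polynomially related to $\min\{1/\delta,\varepsilon^{-n}\}$.

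## 1 Introduction

Many learned systems advise a decision maker who is free to ignore them. Consider a hospital tool that recommends treatments to a physician. The hospital has objectives of its own, but the physician will comply only if each recommended treatment is nearly her best option given that it was recommended. This must hold even for a treatment that is proposed once in a million cases. Rare recommendations are therefore hard to justify from data, and giving them up costs utility.

Bayesian persuasion (Kamenica and Gentzkow, 2011) is the standard model of this situation. A sender observes a state $\theta$ drawn from a prior $\lambda$ and recommends an action $A\in[n]$. Action $i$ pays $s_i(\theta)$ to the sender and $r_i(\theta)$ to the receiver. The recommendations are *$\varepsilon$-incentive compatible* ($\varepsilon$-IC) if, for every action $i$ recommended with positive probability and every alternative $j$,

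$$
\mathbb E\big[r_i(\theta)-r_j(\theta)\mid A=i\big]\ \ge\ -\varepsilon. \tag{1}
$$

Dughmi and Xu (2016) introduced the *black-box* model, in which the sender sees $\theta$ but can access $\lambda$ only by sampling. Their algorithm hides $\theta$ among fresh samples, solves the empirical problem, and announces the action assigned to $\theta$. It satisfies (1) and loses at most $\varepsilon$ in utility with $\mathrm{poly}(n,1/\varepsilon)$ samples. They also proved that exact optimality is incompatible with a bounded number of samples on every state.

That lower bound does not address the average over states. A state of probability $p$ can be given $1/p$ samples while adding only one sample to the average. Just before their Theorem 5.5, Dughmi and Xu accordingly leave open whether an optimal, $\varepsilon$-IC algorithm exists with $\mathrm{poly}(n,1/\varepsilon)$ average-case sample complexity. To our knowledge the question has remained unanswered. We settle it, and we determine how much averaging helps when a small loss $\delta$ is allowed.

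**On the impossibility side.** An elementary argument shows that the answer to the question as posed is no (Theorem 2.1). That argument forces only $\log(1/\delta)$ samples, so it leaves room for a $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ algorithm. Our main lower bound rules this out too (Theorem 3.1). With $O(\log(1/\delta))$ actions and constant $\varepsilon$, there is a prior under which *every* state needs $\Omega(1/\delta)$ samples. The same construction shows that any constant-factor approximation needs exponentially many samples in $n$.

**On the algorithmic side.** With a fixed number of actions, averaging gives an exponential saving (Theorem 4.3). We place the true state in a hierarchy of nested samples and commit most states to an action at low levels. The main step is a proximity lemma, which shows that early commitments lose nothing even when the sample is too small to reveal the rare recommendations. Guarantee (1) holds with no failure probability or additional slack.

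### 1.1 Related Work

**Persuasion with an unknown prior.** The closest work is Dughmi and Xu (2016), whose model and random planting of the true state we use. Zu, Iyer and Xu (2021) and Bacchiocchi et al. (2024) study senders who learn over repeated interactions. Probine, Karabag and Topcu (2025) bound the samples a receiver needs to infer a scheme. Castiglioni, Celli and Gatti (2020) study bi-criteria approximation with a known prior. These works concern other resources than the average number of black-box samples.

**Techniques.** The symmetry behind planting also underlies conformal prediction (Vovk, Gammerman and Shafer, 2005). Our hierarchy follows the merge-and-reduce pattern that goes back to Bentley and Saxe (1980), and we evaluate it only around one point, as in Parnas and Ron (2007). The linear case of our proximity lemma adapts the cone decomposition of Cook, Gerards, Schrijver and Tardos (1986). Xie, Ma and Xin (2023) show, in a related spirit, that delaying a few decisions can make the loss in online allocation exponentially small.

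## 2 Black-Box Persuasion with Conditional Incentive Guarantees

A state is a pair $\theta=(s,r)\in[0,1]^n\times[0,1]^n$, where $n\ge2$. Dughmi and Xu use payoffs in $[-1,1]$, which only rescales $\varepsilon$ and $\delta$ by two. A scheme $\varphi$ recommends action $i$ in state $\theta$ with probability $\varphi_i(\theta)$. Condition (1) reads $\mathbb E[\varphi_i(\theta)(r_i-r_j+\varepsilon)]\ge0$ for all $i,j$. The benchmark is

$$
\boxed{\ \mathrm{OPT}(\lambda)=\sup_\varphi\ \mathbb E\sum_i\varphi_i(\theta)s_i\quad\text{s.t.}\quad \mathbb E\big[\varphi_i(\theta)(r_i-r_j)\big]\ge0\quad\forall i,j.\ }
$$

An algorithm receives $\theta$, draws independent samples from $\lambda$ for as long as it likes, and outputs an action. It must halt almost surely. Averaging over its coins and samples, which the receiver does not see, gives a scheme. The algorithm is *$\varepsilon$-IC* if this scheme is $\varepsilon$-IC for every $\lambda$. It is *$\delta$-optimal* if the scheme has sender utility at least $\mathrm{OPT}(\lambda)-\delta$ for every $\lambda$.

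Let $\mathrm{SC}(\lambda,\theta)$ be the expected number of samples drawn on input $\theta$. We study

$$
\boxed{\ \mathrm{ASC}(n,\varepsilon,\delta)=\inf_{\varepsilon\text{-IC},\ \delta\text{-optimal algorithms}}\ \ \sup_\lambda\ \mathbb E_{\theta\sim\lambda}\,\mathrm{SC}(\lambda,\theta).\ }
$$

Samples are the only resource we count. The open question is whether $\mathrm{ASC}(n,\varepsilon,0)\le\mathrm{poly}(n,1/\varepsilon)$.

### 2.1 The Cost of Precision with Two Actions

**Theorem 2.1 (Precision).** *Let $n\ge2$ and $0<\varepsilon<1$.*

1. *No algorithm is both $\varepsilon$-IC and $0$-optimal.*
2. *If $0<\delta\le\varepsilon\le1/2$, then $\mathrm{ASC}(n,\varepsilon,\delta)\ge\frac1{4\varepsilon}\ln\frac{\varepsilon}{e\delta}-1$.*
3. *If $0<\delta\le1/4$, every $\varepsilon$-IC, $\delta$-optimal algorithm has $\mathrm{SC}(\lambda,\theta)\ge1/(4\delta)$ for some $\lambda$ and some $\theta$ in its support.*

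The proof is in Appendix A.1. Part 3 is a quantitative form of the worst-case bound of Dughmi and Xu. The rest of the paper locates the average-case complexity in the exponential gap between parts 2 and 3.

## 3 Lower Bounds from Hidden Partners

A state is expensive when the right recommendation for it depends on whether some rare *partner* state exists. We make all states expensive at once by giving each its own potential partner, which the other states cannot use. The receiver's $n$ payoffs have room for exponentially many such pairs.

**Theorem 3.1 (Average-Case Lower Bound).** *Let $n\ge5$, $0<\varepsilon\le1/64$, and*

$$
K_*=\max\Big\{e^{(n-4)/16},\ (64n^3\varepsilon)^{-(n-4)/2}\Big\}.
$$

*For every $0<\delta\le1/2$,*

$$
\mathrm{ASC}(n,\varepsilon,\delta)\ \ge\ \tfrac18\min\{1/\delta,\ K_*\}.
$$

*Moreover, an $\varepsilon$-IC algorithm that obtains $\alpha\cdot\mathrm{OPT}(\lambda)$ for every $\lambda$ uses at least $\alpha K_*/2$ samples on average for some $\lambda$.*

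The proof is in Appendix A.2. In the hard instances the sender earns $1$ from one fixed action and $0$ from the others, regardless of the state.

## 4 Hierarchical Planting

We now construct the algorithm. Fix $\varepsilon,\delta\in(0,1/2]$. We first describe a rule that assigns actions to a large sample, and then evaluate the rule lazily at the true state. The proofs are in Appendix A.3.

**Types.** Let $Q=\lceil4/\varepsilon\rceil$. The *type* of a state is $\bar r=\lfloor Qr\rfloor/Q$, so there are at most $M=(Q+1)^n$ types. Sender payoffs are not rounded. Put $v_{ij}=\bar r_i-\bar r_j+2/Q$. Then $Qv_{ij}$ is an integer, $|v_{ij}|\le3/2$, and

$$
r_i-r_j+1/Q\ \le\ v_{ij}\ \le\ r_i-r_j+3/Q. \tag{2}
$$

**Parameters.** Let $L$ be the least positive integer for which

$$
N=2^L\quad\text{and}\quad T=9Q^2\ln(8Nn^2/\delta)\quad\text{satisfy}\quad N\ge4nT/\delta .
$$

Then $L=O(\log\frac n{\varepsilon\delta})$, $T=O(L/\varepsilon^2)$ and $N=O(nL/(\varepsilon^2\delta))$. The algorithm has two variants, which differ in two further parameters:

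- *Concave variant:* $\Delta=\dfrac1{Q(L+1)(3+\ln2N)}$ and $D=T\,(20n^2/\Delta^2)^{n+1}$.
- *Linear variant:* $\Delta=0$ and $D=3TQ\cdot Mn^2(n^2+1)(2nQ)^{n^2}$.

Define

$$
\eta_\ell=\ell\Delta(3+\ln2N),\qquad \sigma_\ell(m)=\eta_\ell m+\Delta m\Big(2+\ln\frac{2N}{1+m}\Big).
$$

The concave function $\sigma_\ell$ is the slack granted at level $\ell$ to an action of mass $m$. For $0\le\ell\le L$ and $0\le m\le N$,

$$
\eta_\ell m\ \le\ \sigma_\ell(m)\ \le\ (\eta_{\ell+1}-\Delta)m,\qquad \eta_{L+1}\le1/Q. \tag{3}
$$

**Blocks and assignments.** Given states $\theta_0,\dots,\theta_{N-1}$, attach the state $\theta_{\lfloor\omega\rfloor}$ to each point $\omega\in[0,N)$. A *level-$\ell$ block* is an interval $[k2^\ell,(k+1)2^\ell)\subseteq[0,N)$. An *assignment* on a block $S$ is a step function $x:S\to[n]$. Writing $|\cdot|$ for length, set

$$
\mathrm{val}(x)=\int_S s_{x(\omega)}(\omega)\,d\omega,\qquad m_i(x)=|\{x=i\}|,\qquad g_{ij}(x)=\int_{\{x=i\}}v_{ij}.
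$$

Each block $S$ computes an assignment $x_S$ and a *free set* $F_S\subseteq S$. Its other points are committed permanently.

At level $0$, let $O_S=S$ and call every assignment *admissible*. If $S$ has halves $S'$ and $S''$, let $O_S=F_{S'}\cup F_{S''}$, and call an assignment admissible if it agrees with $x_{S'}$ and $x_{S''}$ outside $O_S$. At level $\ell$, the assignment $x_S$ solves

$$
\boxed{\ \max_{x\text{ admissible}}\ \mathrm{val}(x)\quad\text{s.t.}\quad g_{ij}(x)+\sigma_\ell(m_i(x))\ge0\quad\forall i,j.\ } \tag{4}
$$

To define $F_S$, take a type $t$ and distinct actions $a,a'$. Among the points of $O_S$ that have type $t$ and $x_S=a$, let $F_{t,a,a'}$ be a set of length $D$ with the largest values of $s_{a'}-s_a$. If these points have total length less than $D$, take all of them. Let $F_S$ be the union of the sets $F_{t,a,a'}$, so that

$$
|F_S|\le Mn^2D. \tag{5}
$$

> **Algorithm 1: Hierarchical Planting**
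>
> **Input:** a state $\theta$ and sample access to $\lambda$.
>
> Draw $\omega$ uniformly from $[0,N)$ and set $\theta_{\lfloor\omega\rfloor}=\theta$. For $\ell=0,1,\dots,L$:
>
> 1. Let $S$ be the level-$\ell$ block containing $\omega$, and sample its missing states.
> 2. Compute $x_S$ and $F_S$.
> 3. If $\omega\notin F_S$ or $\ell=L$, **output** $x_S(\omega)$ and stop.

*Remark.* Program (4) is feasible. At level $0$, the receiver's best action satisfies it by (2). At higher levels, the concatenation of $x_{S'}$ and $x_{S''}$ satisfies it by (3). Its variables are the lengths that finitely many intervals give to each action, so it is a compact convex program and has a maximizer. Ties are broken by a fixed measurable rule that keeps all sets finite unions of intervals.

A small block cannot yet justify the rare recommendations of an optimal scheme, so it must leave room for them. We model their needs by unknown small targets $b_{ij}$ on the right side of the constraints. The next two lemmas show that the free set serves all such targets.

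**Lemma 4.1 (Proximity).** *Let $S$ be a level-$\ell$ block and let $|b_{ij}|\le3T$. Suppose that $z$ is admissible and $g_{ij}(z)+\eta_\ell m_i(z)\ge b_{ij}$ for all $i,j$. Then some admissible $z'$ differs from $x_S$ on a set of length at most $D$ and satisfies*

$$
\mathrm{val}(z')\ge\mathrm{val}(z),\qquad g_{ij}(z')+\eta_{\ell+1}m_i(z')\ge b_{ij}\quad\forall i,j .
$$

**Lemma 4.2 (Exchange).** *In Lemma 4.1, $z'$ can be chosen to agree with $x_S$ outside $F_S$.*

Neither lemma loses any sender utility. This is why the precision $\delta$ enters the average cost only through logarithms.

**Theorem 4.3 (Average-Case Upper Bound).** *Both variants of Algorithm 1 are $\varepsilon$-IC and $\delta$-optimal. They draw fewer than $N$ samples on every run and at most $LMn^2D$ samples on average. Consequently,*

$$
\mathrm{ASC}(n,\varepsilon,\delta)\le\min\left\{O\Big(\frac n{\varepsilon^2\delta}\log\frac n{\varepsilon\delta}\Big),\ \ \Big(\frac{n\log(2/\delta)}\varepsilon\Big)^{O(n)},\ \ \Big(\frac n\varepsilon\Big)^{O(n^2)}\log^2\frac2\delta\right\}.
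$$

The first term is what planting in a single sample already gives. The second comes from the concave variant and the third from the linear variant.

**Corollary 4.4.**

1. *For fixed $n\ge2$ and $\varepsilon\le1/2$, $\mathrm{ASC}$ lies between $\Omega(\log(1/\delta))$ and $O(\log^2(1/\delta))$ as $\delta\to0$.*
2. *For fixed $\varepsilon\le1/64$ and $n=\lceil4+16\ln(1/\delta)\rceil$, $\mathrm{ASC}$ lies between $1/(8\delta)$ and $O(\delta^{-1}\log^2(1/\delta))$.*
3. *Let $n\ge5$, $e^{-1/\varepsilon}\le\delta\le\varepsilon\le(4n)^{-4}$, and $\mu=\min\{1/\delta,\varepsilon^{-n}\}$. Then $\mu^{1/40}/8\le\mathrm{ASC}\le\mu^{C}$ for an absolute constant $C$.*

## 5 Conclusion and Discussion

Averaging over the state does not make exact optimality attainable. With logarithmically many actions, it saves at most a polylogarithmic factor in the cost of high precision. With a fixed number of actions, it reduces that cost from about $1/\delta$ to at most order $\log^2(1/\delta)$.

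Two gaps remain. For fixed $n$ and $\varepsilon$, we do not know the exact order between $\log(1/\delta)$ and $\log^2(1/\delta)$. For fixed $n\ge5$ and $\delta=\varepsilon^n$, our bounds place the exponent of $1/\varepsilon$ between $(n-4)/2$ and $3n+4$.

## A Technical Proofs

In the lower bounds, any actions not mentioned pay $0$ to both players. We use the following coupling twice.

**Lemma A.1.** *Let $\lambda'=(1-p)\lambda+p\nu$ for a distribution $\nu$. Suppose that on input $\theta$ an algorithm outputs $i$ with probability $0$ under $\lambda$ and with probability $q$ under $\lambda'$. Then $\mathrm{SC}(\lambda,\theta)\ge q/p$.*

*Proof.* Obtain the samples from $\lambda'$ by replacing each sample from $\lambda$, independently with probability $p$, by a draw from $\nu$. Use the same coins in both runs. The outputs agree unless a sample read by the $\lambda$-run was replaced. The replacements are independent of that run, so this has probability at most $p\cdot\mathrm{SC}(\lambda,\theta)$. ∎

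### A.1 Proof of Theorem 2.1

Consider two states with $s=(1,0)$: state $+$ has $r=(1,0)$, and state $-$ has $r=(0,1)$. Let $\lambda$ be uniform on them. Always recommending action $1$ is $0$-IC, so $\mathrm{OPT}(\lambda)=1$.

**(I) Exact optimality.** Under the point mass at $-$, an $\varepsilon$-IC algorithm never recommends $1$. It halts almost surely, so for some $k$ it has positive probability of halting within $k$ samples with an output other than $1$. Under $\lambda$, the input and the first $k$ samples all equal $-$ with probability $2^{-k-1}$. Its utility under $\lambda$ is therefore less than $1$.

**(II) Average cost.** Let $\lambda'$ give $+$ probability $1/2-\varepsilon$. Let $q$ and $q'$ be the probabilities of an output other than $1$ under $\lambda$ and $\lambda'$. By $\delta$-optimality, $q\le\delta$.

Under $\lambda'$ we have $\mathbb E[r_1-r_2+\varepsilon]=-\varepsilon$, so (1) gives $\mathbb E[(1-\varphi_1)(r_1-r_2+\varepsilon)]\le-\varepsilon$. Hence $q'\ge\varepsilon$.

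The sequential change-of-measure inequality (Kaufmann, Cappé and Garivier, 2016, Lemma 1) states that the expected number of observations under $\lambda'$, multiplied by $\mathrm{KL}(\lambda'\|\lambda)$, is at least the binary relative entropy $\mathrm{kl}(q',q)$. The input counts as one observation, and $\mathrm{KL}(\lambda'\|\lambda)\le4\varepsilon^2$. Thus

$$
4\varepsilon^2\big(1+\mathbb E_{\theta\sim\lambda'}\mathrm{SC}(\lambda',\theta)\big)\ \ge\ \mathrm{kl}(q',q)\ \ge\ q'\ln\frac{q'}{e\delta}\ \ge\ \varepsilon\ln\frac\varepsilon{e\delta}.
$$

The last step holds because $u\mapsto u\ln(u/(e\delta))$ increases on $[\delta,1]$.

**(III) Worst-case cost.** Let $+_0$ and $-_0$ be copies of $+$ and $-$ with zero sender payoffs, and put $p=2\delta$. Let $\lambda_1$ give probabilities $p,\,p,\,1-2p$ to the states $+_0,\,-,\,-_0$. Let $\lambda_0$ be $\lambda_1$ conditioned on avoiding $+_0$.

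Under $\lambda_0$, action $1$ is never recommended. Under $\lambda_1$, recommending it in states $+_0$ and $-$ is $0$-IC and earns $p$. A $\delta$-optimal algorithm must therefore recommend it in state $-$ with probability at least $1/2$. Lemma A.1 gives $\mathrm{SC}(\lambda_0,-)\ge1/(4\delta)$. ∎

### A.2 Proof of Theorem 3.1

**(I) The configuration.** States are indexed by vectors $w\in[-1,1]^d$ with first coordinate $w_0$. A distinguished action $\star$ pays $1$ to the sender and $1/2$ to the receiver. The other actions pay $0$ to the sender. For a scheme $\varphi$, write $U=\mathbb E\varphi_\star$ for the sender's utility.

We construct receiver payoffs, a number $\kappa\in(0,1/8]$, and at least $K_*$ vectors $w^t$ with $w^t_0=1$, such that:

- **(a)** If $\mathbb E[\varphi_\star w]=0$, the recommendation $\star$ is $0$-IC. If it is $\varepsilon$-IC, then $\|\mathbb E[\varphi_\star w]\|_\infty\le\kappa U$.
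- **(b)** For each $t$ there is $f_t$ with $\|f_t\|_1\le1$, $\langle f_t,w^t\rangle=0$, and $\langle f_t,w^{t'}\rangle\ge8\kappa$ for all $t'\ne t$.

*First construction.* Let $d=\lfloor(n-1)/2\rfloor$ and $m=d-1\ge(n-4)/2$. For each coordinate $l$, include two actions that pay $(1\pm w_l)/2$ to the receiver. Then (a) holds with $\kappa=2\varepsilon$.

Greedily choose words $c^t\in\{\pm1\}^m$ with pairwise inner products at most $m/2$. By Hoeffding's inequality each choice excludes at most a fraction $e^{-m/8}$ of the cube, so we obtain at least $e^{m/8}\ge e^{(n-4)/16}$ words. Put

$$
w^t=(1,c^t),\qquad f_t=\tfrac12(1,-c^t/m).
$$

Then $\langle f_t,w^t\rangle=0$, and $\langle f_t,w^{t'}\rangle\ge1/4\ge8\kappa$ for $t'\ne t$.

*Second construction.* Let $k=\lfloor(64n^3\varepsilon)^{-1/2}\rfloor$. If $k=0$, the first construction already gives $K_*$ vectors, so assume $k\ge1$. Let $m=n-4$ and $d=m+2$. Include $d$ actions paying $\frac12+\frac{w_l}{2d}$ to the receiver, and one paying $\frac12-\frac1{2d}\sum_lw_l$.

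If $\star$ is $\varepsilon$-IC, each coordinate of $\mathbb E[\varphi_\star w]$ is at most $2d\varepsilon U$, and their sum is at least $-2d\varepsilon U$. So (a) holds with $\kappa=2d^2\varepsilon\le1/8$. For $t\in\{0,1/k,\dots,1\}^m$, put

$$
w^t=\big(1,\ t,\ \|t\|_2^2/m\big),\qquad f_t=\tfrac14\big(\|t\|_2^2/m,\ -2t/m,\ 1\big).
$$

Then $\|f_t\|_1\le1$ and $\langle f_t,w^{t'}\rangle=\|t-t'\|_2^2/(4m)$. For $t'\ne t$ this is at least $1/(4mk^2)\ge16n^2\varepsilon\ge8\kappa$. There are $(k+1)^m\ge(64n^3\varepsilon)^{-(n-4)/2}$ vectors.

We use whichever construction gives more vectors.

**(II) Every state must look for its partner.** Keep any $K$ of the vectors, with $1\le K\le\lceil K_*\rceil$, and put $p=1/(K+1)$. Let $\lambda_0$ be uniform on these vectors. Let $\lambda_t$ be uniform on them together with $-w^t$.

Under $\lambda_0$, the first coordinate in (a) gives $U\le\kappa U$. So an $\varepsilon$-IC algorithm never recommends $\star$.

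Under $\lambda_t$, one can recommend $\star$ at $\pm w^t$ and the receiver's best action elsewhere. This is $0$-IC by (a), so $\mathrm{OPT}(\lambda_t)\ge2p$.

Now run an $\varepsilon$-IC algorithm under $\lambda_t$. Split its utility as $U=U_++U_-+U_o$, according to whether the state is $w^t$, $-w^t$, or another vector. By (a) and (b),

$$
8\kappa U_o\le\big\langle f_t,\mathbb E[\varphi_\star w]\big\rangle\le\kappa U,\qquad U_--U_+-U_o\le\kappa U .
$$

Hence $U_+\ge\frac{1-\kappa}2U-\frac18U\ge U/4$. On input $w^t$, the algorithm therefore outputs $\star$ with probability at least $U/(4p)$. Lemma A.1 gives

$$
\mathrm{SC}(\lambda_0,w^t)\ \ge\ \frac U{4p^2}. \tag{6}
$$

**(III) Conclusion.** For a $\delta$-optimal algorithm, take $K=\min\{\lceil K_*\rceil,\lfloor1/\delta\rfloor-1\}$. Then $\delta\le p$, so $U\ge p$ under every $\lambda_t$. By (6), every state in the support of $\lambda_0$ costs at least $(K+1)/4\ge\frac18\min\{1/\delta,K_*\}$ samples.

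For an $\alpha$-approximation, take $K=\lceil K_*\rceil$. Then $U\ge2\alpha p$, and (6) gives at least $\alpha K_*/2$ samples for every state. ∎

### A.3 Proofs for Section 4

#### A.3.1 Proof of Lemma 4.1, concave variant

Write $x=x_S$, $\eta=\eta_\ell$, $\sigma=\sigma_\ell$ and $G=20n^2/\Delta^2$. Cut $S$ into finitely many intervals on which the state, $x$ and $z$ are constant. A *proportional subset* of a set takes the same fraction of its intersection with each interval, so it preserves the mean of every $v_{ij}$. We repeatedly use $|v_{ij}+\rho|\le2$ for $0\le\rho\le1/Q$.

**(I) A gap between scales.** One of the $n+1$ intervals $(TG^k,TG^{k+1}]$, $0\le k\le n$, contains none of the $n$ numbers $m_i(x)$. Let $J=TG^k$ be its left endpoint. Call action $i$ *light* if $m_i(x)\le J$, and *heavy* if $m_i(x)>GJ$. Let $W$ be the set where $x$ is light, so $|W|\le nJ$.

Put $H=5nJ/\Delta$ and $Z_i=\{z=i\}\setminus W$. If $|Z_i|\le H$, let $R_i=Z_i$. Otherwise let $R_i$ be a proportional subset of $Z_i$ of length $H$. Set $R=\bigcup_iR_i$ and $V=S\setminus(W\cup R)$, and define

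$$
z'=z\ \text{ on }W\cup R,\qquad z'=x\ \text{ on }V.
$$

This assignment is admissible because $x$ and $z$ are. It differs from $x$ on length at most $nJ+nH\le GJ\le D$.

We record two facts. Since $|R|\le5n^2J/\Delta$,

$$
\Delta\,m_i(x)/2>2|R|\qquad\text{for heavy }i. \tag{7}
$$

Also, $\int_{Z_i}(v_{ij}+\eta)\ge-3T-2|W|\ge-5nJ=-\Delta H$. Therefore

$$
|Z_i|>H\ \Longrightarrow\ \text{the mean of }v_{ij}\text{ exceeds }-(\eta+\Delta)\text{ on both }R_i\text{ and }Z_i\setminus R_i. \tag{8}
$$

**(II) The targets are met.** We integrate $v_{ij}+\eta_{\ell+1}$ separately over the two parts of $\{z'=i\}$.

The first part is $\{z=i\}\cap(W\cup R)$. If $|Z_i|\le H$, this is all of $\{z=i\}$, and the integral is at least $b_{ij}$. Otherwise, by (8) and $\eta_{\ell+1}\ge\eta+2\Delta$, the integral is at least

$$
\Delta H-2|W|\ge3nJ\ge3T\ge b_{ij}.
$$

The second part is $\{x=i\}\cap V$. It is empty for light $i$, and equals $\{x=i\}\setminus R$ for heavy $i$. In the latter case (3), (4) and (7) show that the integral is at least $\Delta m_i(x)-2|R|\ge0$.

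**(III) No value is lost.** For $\tau\in(0,1)$, obtain the admissible assignment $x_\tau$ from $x$ by switching to $z$ on a proportional subset of $V$ of length $\tau|V|$. Then

$$
\mathrm{val}(x_\tau)=\mathrm{val}(x)+\tau\big(\mathrm{val}(z)-\mathrm{val}(z')\big).
$$

Since $x$ is optimal, it suffices to show that $x_\tau$ satisfies the constraints of (4) for small $\tau>0$. By continuity we need only consider a constraint $(i,j)$ that is tight at $x$.

Put $m=m_i(x)$, $\rho=\sigma'(m)$ and $\Lambda(B)=\int_B(v_{ij}+\rho)$. Differentiating $\sigma$ gives

$$
\eta+\Delta\le\rho\le1/Q,\qquad \sigma(m)-m\rho=\frac{\Delta m^2}{1+m}.
$$

The derivative of $g_{ij}(x_\tau)+\sigma(m_i(x_\tau))$ at $\tau=0$ is

$$
\Lambda(Z_i\setminus R_i)-\Lambda(\{x=i\}\cap V).
$$

By (8), the first term is positive unless its set is empty. If $i$ is light, the second set is empty. If $i$ is heavy, then $m\ge1$, and tightness gives

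$$
\Lambda(\{x=i\})=m\rho-\sigma(m)\le-\Delta m/2.
$$

In that case $\Lambda(\{x=i\}\cap V)\le-\Delta m/2+2|R|<0$ by (7).

Thus either the derivative is strictly positive, or both sets are empty and the constraint does not depend on $\tau$. Hence $x_\tau$ is feasible for small $\tau$, and $\mathrm{val}(z')\ge\mathrm{val}(z)$. ∎

#### A.3.2 Proof of Lemma 4.1, linear variant

Here every $\eta_\ell$ and $\sigma_\ell$ vanishes. Write $x=x_S$. For each triple $c=(t,a,a')$ with $a\ne a'$, let $u_c$ be the length of the set of type-$t$ points with $x=a$ and $z=a'$. Then $g(z)=g(x)+Bu/Q$, where $B$ is an integer matrix with $n^2$ rows, at most $Mn^2$ columns, and entries at most $2Q$ in absolute value.

**(I) Decomposition.** Call a row *rising* if its entry in $Bu$ is nonnegative, and *falling* otherwise. Consider the cone of vectors $h\ge0$ for which $Bh$ is nonnegative on rising rows and nonpositive on falling rows. It contains $u$.

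An extreme ray with support of size $k$ is determined by $k-1\le n^2$ independent rows of $B$ on that support. By Cramer's rule and Hadamard's inequality, the ray contains a nonzero integer vector of $\ell_1$ norm at most $(n^2+1)(2nQ)^{n^2}$. By Carathéodory's theorem, $u=\sum_k\gamma_kh_k$ for at most $Mn^2$ such vectors $h_k$ and coefficients $\gamma_k\ge0$. Put

$$
u'=\sum_k\min\{\gamma_k,3TQ\}\,h_k .
$$

Then $0\le u'\le u$ and $\|u'\|_1\le D$, and both $u'$ and $u-u'$ lie in the cone. In any row, the entries of the vectors $Bh_k$ are integers of a common sign. So in each row, either $Bu'$ equals $Bu$, or $Bu'/Q$ has absolute value at least $3T$.

**(II) Splitting the change.** Obtain $z'$ from $x$ by switching to $z$ on length $u'_c$ of the set belonging to each triple $c$. Obtain $y$ from $x$ by switching to $z$ on the rest of those sets. Both are admissible, and

$$
\mathrm{val}(z')+\mathrm{val}(y)=\mathrm{val}(x)+\mathrm{val}(z).
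$$

In a rising row, $g(y)\ge g(x)\ge0$. Moreover, either $g(z')=g(z)\ge b$, or $g(z')\ge g(x)+3T\ge b$.

In a falling row, $g(z')\ge g(z)\ge b$. Moreover, either $g(y)=g(x)\ge0$, or $g(y)=g(z)-Bu'/Q\ge b+3T\ge0$.

So $z'$ meets the targets, and $y$ is feasible for (4). Optimality of $x$ gives $\mathrm{val}(y)\le\mathrm{val}(x)$, and hence $\mathrm{val}(z')\ge\mathrm{val}(z)$. ∎

#### A.3.3 Proof of Lemma 4.2

Call a point *moved* if $z'\ne x_S$ there. Moved points lie in $O_S$ and have total length at most $D$.

Process the triples $(t,a,a')$ one at a time. Let $P$ be the set of type-$t$ points that are moved from $a$ to $a'$ and lie outside $F_{t,a,a'}$. If $P$ is nonempty, then $|F_{t,a,a'}|=D$. The moved points inside $F_{t,a,a'}$ have length at most $D-|P|$, so $F_{t,a,a'}$ contains an unmoved set $P'$ of length $|P|$. Return $P$ to action $a$, and move $P'$ to action $a'$.

This preserves every $g_{ij}$, every $m_i$, and the total moved length. It does not lower the value, because $s_{a'}-s_a$ is at least as large on $P'$ as on $P$. It does not affect points moved under other triples. At the end, all moved points lie in $F_S$. ∎

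#### A.3.4 Proof of Theorem 4.3

Let $\theta\sim\lambda$, and imagine that the states the algorithm never requests are drawn as well. Conditional on $\omega$, the states $\theta_0,\dots,\theta_{N-1}$ are i.i.d. from $\lambda$. Hence they are independent of $\omega$. Let $x$ be the assignment of the block $[0,N)$. Committed points never change, so the algorithm outputs $A=x(\omega)$.

**(I) Incentives.** For every realization of the states, (2), (3) and (4) give

$$
\int_{\{x=i\}}(r_i-r_j+\varepsilon)\ \ge\ g_{ij}(x)+m_i(x)/Q\ \ge\ 0 .
$$

The expectation of the left side, divided by $N$, equals $\mathbb E[\mathbf 1\{A=i\}(r_i(\theta)-r_j(\theta)+\varepsilon)]$. So the algorithm is $\varepsilon$-IC. In the same way, its utility is $\mathbb E\,\mathrm{val}(x)/N$.

**(II) Samples.** By (5), the algorithm continues past level $\ell<L$ with probability at most $Mn^2D/2^\ell$. When it does, it draws $2^\ell$ new samples. The expected total is at most $LMn^2D$, and the total never exceeds $N-1$. Substituting the parameters gives the three stated bounds.

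**(III) A reference assignment.** Fix a $0$-IC scheme $\varphi^*$ with utility at least $\mathrm{OPT}(\lambda)-\delta/4$. Let $p_i=\mathbb E\varphi_i^*$ and $I=\{i:p_i\ge\delta/(4n)\}$. For the analysis only, draw $a_k\sim\varphi^*(\theta_k)$ independently.

On $[k,k+1)$, let $z^*$ equal $a_k$ if $a_k\in I$, and the receiver's best action otherwise. Then

$$
\mathbb E\,\mathrm{val}(z^*)/N\ge\mathrm{OPT}(\lambda)-\delta/2 .
$$

For a block $S$, define

$$
Y_{ij}(S)=\mathbf 1\{i\in I\}\sum_{k\in S:\,a_k=i}v_{ij}(\theta_k),\qquad b_{ij}(S)=\mathbf 1\{p_i|S|<T\}\,Y_{ij}(S).
$$

The receiver's best action contributes nonnegatively by (2), so $g_{ij}(z^*|_S)\ge Y_{ij}(S)$.

Let $\mathcal E$ be the event that the following hold for every block $S$ and every $i\in I$:

- If $p_i|S|\ge T$, then $Y_{ij}(S)\ge0$ for all $j$.
- If $p_i|S|<T$, then at most $2T$ indices $k\in S$ have $a_k=i$.

The variable $X=\mathbf 1\{a_k=i\}v_{ij}(\theta_k)$ has $\mathbb EX\ge p_i/Q$ by (2), and $\mathbb EX^2\le9p_i/4$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

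$$
\mathbb E\,e^{-2X/(9Q)}\le e^{-p_i/(9Q^2)}.
$$

Each condition of the first kind therefore fails with probability at most $e^{-T/(9Q^2)}$. By the Chernoff bound, each condition of the second kind fails with probability at most $e^{-T/3}$. There are fewer than $2N$ blocks, so

$$
\mathbb P(\mathcal E^c)\le2Nn^2e^{-T/(9Q^2)}=\delta/4 .
$$

On $\mathcal E$ we have $|b_{ij}(S)|\le3T$ and $b_{ij}(S)\le Y_{ij}(S)$. For a block $S$ with halves $S'$ and $S''$, we also have

$$
b_{ij}(S)\le b_{ij}(S')+b_{ij}(S''). \tag{9}
$$

Indeed, if $p_i|S'|\ge T$, both sides vanish. Otherwise the right side equals $Y_{ij}(S)$.

**(IV) Optimality.** On $\mathcal E$, we claim that each level-$\ell$ block $S$ has an admissible assignment $z_S$ with

$$
\mathrm{val}(z_S)\ge\mathrm{val}(z^*|_S),\qquad g_{ij}(z_S)+\eta_\ell m_i(z_S)\ge b_{ij}(S)\quad\forall i,j .
$$

At level $0$, take $z_S=z^*|_S$. At a higher level, apply Lemmas 4.1 and 4.2 to $z_{S'}$ and $z_{S''}$, and concatenate the results. The concatenation agrees with $x_{S'}$ and $x_{S''}$ outside $O_S$, so it is admissible. The two inequalities follow from additivity and (9). This proves the claim.

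For $S=[0,N)$ all targets vanish, because $p_iN\ge T$ for every $i\in I$. By (3), $z_S$ is then feasible for (4). So $\mathrm{val}(x)\ge\mathrm{val}(z^*)$ on $\mathcal E$. Values lie in $[0,N]$, and therefore

$$
\mathbb E\,\mathrm{val}(x)/N\ \ge\ \mathbb E\,\mathrm{val}(z^*)/N-\mathbb P(\mathcal E^c)\ \ge\ \mathrm{OPT}(\lambda)-\delta .\qquad∎
$$

#### A.3.5 Proof of Corollary 4.4

Part 1 combines Theorem 2.1(2) with the third bound of Theorem 4.3.

In part 2 we have $K_*\ge1/\delta$. Apply Theorem 3.1 and the first bound of Theorem 4.3.

In part 3, the condition $\varepsilon\le(4n)^{-4}$ gives $64n^3\varepsilon\le\varepsilon^{1/4}$. Hence $K_*\ge\varepsilon^{-(n-4)/8}\ge\varepsilon^{-n/40}$, and Theorem 3.1 gives the lower bound. For the upper bound, note that $n\le1/\varepsilon\le1/\delta$ and $\ln(2/\delta)\le2/\varepsilon$. The first two bounds of Theorem 4.3 are then $\delta^{-O(1)}$ and $\varepsilon^{-O(n)}$. ∎
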